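\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\cl}{\mathsf T}
\newcommand{\re}{\mathsf R}

\title{PL Optimization with Parameter-Dependent Markovian Noise:\\
Optimal Mixing, Feedback and Tail Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
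\maketitle

\begin{abstract}
We study stochastic optimization when gradient samples come from a Markov chain whose transition kernel reacts to the query point. Each kernel mixes in time $\tau$, the kernel is $L_P$-Lipschitz in total variation, and the sample gradients are $L_g$-Lipschitz. For noise bounded by $\sigma$ and small $\epsilon$, we prove that the minimax number of transitions needed to reach gap $\epsilon$ under the $\mu$-Polyak--\L{}ojasiewicz (PL) condition is
\[
\tTh\Big(\frac{\sigma^2}{\mu\epsilon}\Big[\tau+\frac{L_g+\tau^2\sigma L_P}{\mu}\Big]\Big).
\]
A squared mixing time, recently shown to be avoidable for exogenous chains, is therefore forced on every algorithm by feedback. The formula follows from a general characterization that covers every feedback strength, noise with only a $p$th moment, $p\in(1,2]$, and stationary points of smooth nonconvex functions. Under a moment condition, feedback that is polynomially small in the accuracy already makes the condition number multiply the full cost of estimating a gradient.

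The lower bound rests on a new hard PL function with condition number $\kappa$ in dimension $O(\log^2\kappa)$. It also shows that, up to logarithmic factors, the standard lower bounds for stochastic PL and nonconvex optimization with independent samples hold in polylogarithmic dimension.
\end{abstract}

\section{Introduction}

In many uses of stochastic gradient methods, the data source responds to the optimizer. A controlled system moves according to the current controller, an adaptive sampler changes with its tuning parameter, and a population adjusts to a deployed model \cite{bmp,kmmw,liwai}. The classical model for these situations is
\begin{equation}\label{eq:model}
G_t=g(x_t,Z_t),\qquad Z_{t+1}\sim P_{x_t}(Z_t,\cdot),\qquad \int g(x,z)\,\pi_x(dz)=\nabla f(x),
\end{equation}
where $\pi_x$ is the invariant law of $P_x$. We call the dependence of $P_x$ on $x$ \emph{feedback}. Without it, the chain is \emph{exogenous}.

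For exogenous chains and PL objectives, Kar et al.\ \cite{kar} proved a high-probability error bound $\tO(\tau^2/T)$ for SGD after $T$ transitions. Sarkar, Chakrabartty and Aggarwal \cite{sca} improved it to $\tO(\tau/T)$, obtained $\tO((\tau/T)^{2(p-1)/p})$ under heavy tails with a block method, and gave lower bounds of the same orders. They left parameter-dependent kernels open.

One approach to feedback is immediate. Hold the iterate fixed until its gradient has been estimated, take a step, and repeat. The cost is the number of steps times the cost of one gradient. The real question is whether this product is necessary, and how much of it is due to dependence, to heavy tails, and to feedback. One-dimensional lower bounds such as those of \cite{sca} cannot decide this, because they charge for only one gradient.

We answer the question up to logarithmic factors. Let $K$ be the number of steps of exact gradient descent; under PL it is the condition number. Let $\gamma$ be the required gradient accuracy, and put $S=(\sigma/\gamma)^2$ and $S_p=(\sigma/\gamma)^{p/(p-1)}$. One gradient costs about $\tau S_p$ transitions. For small $\gamma$, the minimax complexity is
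\begin{equation}\label{eq:main}
\tTh\big(KS+\tau S_p(1+\rho K)\big),\qquad \rho=\min\{1,\tau L_PA/L\}.
\end{equation}
Here $L$ is the smoothness constant, and $A$ is the largest noise amplitude that matters: $A=\sigma$ for bounded noise and $A=\gamma S_p$ under a $p$th moment. So, after the first gradient, a fraction $\rho$ of the steps must pay for mixing and tails in full. The other steps cost no more than they would with independent bounded noise.

\subsection{Technical challenge and proof novelty}

\paragraph{The limitation of zero-chains.}
Lower bounds that charge for all $K$ steps hide $K$ orthogonal directions and reveal them one at a time \cite{cdhs,acdfsw,yfl,ouwang}. This is a poor fit for bounded noise and a Lipschitz kernel. One step changes the sampling law by only about $\gamma/\sigma$ in total variation. For such a change to shift the mean by $\gamma$ and stay undetected for $\sigma^2/\gamma^2$ samples, the noise should have variance of order $\sigma^2$ along the shift. Noise of norm $\sigma$ has few such directions. This suggests that the $K$ hard steps have to fit in a space of very low dimension.

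\paragraph{Our approach: a hidden binary counter.}
We use about $\log K$ blocks of coordinates, one for each bit of a counter. A bit is on when its block is near a secret target. The target depends on the higher bits, so turning on one bit resets all the lower ones. The gradient points toward a target only when the lower bits have almost finished counting. The same coordinates are thus reused exponentially often. We realize the counter as a smooth function that satisfies PL on the whole space.

In low dimension an algorithm may have enough queries to hit every target, so the usual argument that hidden regions are never visited fails. We bound the \emph{information} carried by such visits instead.

\paragraph{The matching algorithm.}
To compare the gradients at two nearby points, we toss a coin before each transition to decide which point to query. The noise common to both points becomes a martingale, and its variance carries no factor $\tau$. Feedback biases the comparison by about $\tau L_PA$ times the distance. This bias determines how often a full gradient estimate is needed.

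\subsection{Contributions}
\begin{enumerate}
\item We prove a dimension-free high-probability upper bound for every $L_P$, from any initial state (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all randomized algorithms (Theorem~\ref{thm:lower}). In terms of the constants of the oracle and the kernel, the optimal dependence on $\tau$ is quadratic (Corollary~\ref{cor:quadratic}).
\item We show that unbounded noise magnifies feedback, even when the variance is finite (Corollary~\ref{cor:heavy}).
\item We reduce the dimension in the lower bounds of \cite{acdfsw,ouwang} from polynomial to $O(\log^2K)$, for gradient-only oracles with one query per sample and at the price of logarithmic factors (Corollary~\ref{cor:iid}).
\end{enumerate}

\section{Related work}

Table~\ref{tab} lists the closest results.

\begin{table}[h]
\centering\small
\caption{Number of samples, up to logarithmic factors. The row for \cite{sca} also suppresses the condition number and the dimension.}\label{tab}
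\smallskip
\begin{tabular}{@{}lllll@{}}
\toprule
Work & Objective & Sampling & Upper and lower bound & Hard dimension\\
\midrule
Arjevani et al.\ \cite{acdfsw} & nonconvex & independent & $KS$ & polynomial\\
Ou and Wang \cite{ouwang} & PL & independent & $KS_p$ & polynomial\\
Sarkar et al.\ \cite{sca} & PL & exogenous & $\tau S_p$ & $1$\\
This paper & both & feedback & $KS+\tau S_p(1+\rho K)$ & $O(\log^2K)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Markovian first-order methods.}
Linear dependence on the mixing time of an exogenous chain appears in \cite{duchi,dorfman,even,bez,sca}. Our lower bounds use the sticky chain of \cite{duchi,sca}, with a refresh law that now depends on the query. Stochastic approximation with feedback is classical \cite{bmp}, and finite-time upper bounds are given in \cite{kmmw,liwai,roy}. We know of no earlier lower bound that involves $L_P$.

\paragraph{Lower bounds and dimension.}
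Hiding random directions is the method of \cite{cdhs,acdfsw}, and PL lower bounds with the full factor $K$ are due to \cite{yfl,ouwang}. Fixed dimensions allow faster search \cite{bm,hz}. In particular, Ou and Wang \cite{ouwang} remove the factor $K$ from the stochastic term when $d\le1+p/(p-1)$, while their lower bound $KS_p$ uses a dimension of order $K^2S_p$. Corollary~\ref{cor:iid} settles all dimensions above $O(\log^2K)$. Divergence arguments for other structured nonconvex classes appear in \cite{saad}. Our counter is reminiscent of the Klee--Minty cube \cite{km}.

\paragraph{Algorithmic ingredients.}
Random switching between two settings is familiar from experiments under Markovian interference \cite{farias}. Prokhorov et al.\ \cite{prok} use random queries to replace $d\tau$ by $d+\tau$ in zeroth-order optimization with exogenous noise; theirs is the closest precursor of our upper bound. We also use nested gradient differences \cite{spider,snvrg}, centered clipping \cite{khj,ouwang}, median boosting \cite{hs}, and a perturbation estimate of the type in \cite{mit}. All the estimates we need are proved below.

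\paragraph{Scope of the comparison.}
The first two rows of the table impose no continuity on the samples, and neither does the heavy-tailed part of \cite{sca}. We assume Lipschitz samples, as in the light-tailed part of \cite{sca}. We use a uniform noise scale in place of its growth envelope, and no separate martingale term.

\section{Problem formulation and assumptions}

At time $t$ the algorithm chooses $x_t\in\R^d$ from its earlier observations and private randomness. It observes $G_t=g(x_t,Z_t)$. Then $Z_{t+1}$ is drawn from $P_{x_t}(Z_t,\cdot)$, conditionally on the whole past. The law of $Z_0$ is arbitrary. The algorithm knows the constants below, but it does not know $f$, $g$ or the kernels. We write $\pi\varphi=\int\varphi\,d\pi$ and $\norm{\pi-\pi'}_\TV=\sup_B|\pi(B)-\pi'(B)|$.

\begin{assumption}[Objective]\label{a:obj}
The function $f$ is $L$-smooth, and $f(0)-f^\star\le\Delta$, where $f^\star=\inf f$.
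\end{assumption}

\begin{assumption}[Mixing and feedback]\label{a:chain}
There are an integer $\tau\ge1$ and a constant $L_P\ge0$ such that, for all $x,y,z$ and $m\ge0$,
\[
\norm{P_x^m(z,\cdot)-\pi_x}_\TV\le2^{-\lfloor m/\tau\rfloor},\qquad
\norm{P_x(z,\cdot)-P_y(z,\cdot)}_\TV\le L_P\norm{x-y}.
\]
\end{assumption}

\begin{assumption}[Oracle]\label{a:oracle}
Each $g(\cdot,z)$ is $L$-Lipschitz, $\pi_xg(x,\cdot)=\nabla f(x)$, and one of the following holds.
\begin{itemize}
\item[\textup{(B)}] $\norm{g(x,z)-\nabla f(x)}\le\sigma$ for all $x,z$. In this case set $p=2$.
\item[\textup{(M)}] $\pi_x\norm{g(x,\cdot)-\nabla f(x)}^p\le\sigma^p$ for all $x$, where $p\in(1,2]$.
\end{itemize}
\end{assumption}

We consider two tasks.
\begin{itemize}
\item \emph{Stationarity.} Given $\gamma$, find $\widehat x$ with $\norm{\nabla f(\widehat x)}\le\gamma$. Put $K=L\Delta/\gamma^2$.
\item \emph{PL minimization.} Assume also $\norm{\nabla f}^2\ge2\mu(f-f^\star)$. Given $\epsilon\le\Delta/16$, find $\widehat x$ with $f(\widehat x)-f^\star\le\epsilon$. Put $\gamma=\sqrt{\mu\epsilon}$ and $K=\kappa=L/\mu$.
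\end{itemize}
In both tasks assume $K\ge1$ and $\gamma\le\sigma$, and define
\[
S=\frac{\sigma^2}{\gamma^2},\qquad S_p=\Big(\frac\sigma\gamma\Big)^{\frac p{p-1}},\qquad
A=\begin{cases}\sigma&\text{under (B)},\\ \gamma S_p&\text{under (M)},\end{cases}\qquad
\rho=\min\Big\{1,\frac{\tau L_PA}{L}\Big\}.
\]
Let $T^\star$ be the least number of transitions with which some algorithm succeeds with probability at least $3/4$ on every instance, in every dimension.

\paragraph{Notation.}
Constants $C$ depend only on $p$. Tildes hide such constants and powers of $\log(2KS/\delta)$, where $\delta$ is the failure probability. In the PL task they also hide powers of $\log(\Delta/\epsilon)$. The exponents depend only on $p$.

\section{Sharp upper and lower bounds}

\subsection{Upper bound for every feedback strength}

For an accuracy $\alpha\le\gamma/12$, let
\[
\omega(\alpha)=\alpha/\sigma\ \text{ under (B)},\qquad \omega(\alpha)=(\alpha/\sigma)^{p/(p-1)}\ \text{ under (M)}.
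\]
Appendix~\ref{app:est} constructs two estimators whose error is at most $C_*\alpha$ with high probability, for a constant $C_*\ge3$. The \emph{frozen estimate} of $\nabla f(x)$ queries only $x$. The \emph{switching estimate} of $\nabla f(x)-\nabla f(y)$ queries $x$ and $y$ at random. It needs rough values of the two gradients, called centers, and it requires $\tau L_P\norm{x-y}\le\omega(\alpha)$.

\begin{definition}[Switching descent]\label{def:alg}
Let $\bar K=\lceil8K\rceil$, $J_0=\lceil\log_2(\bar K+1)\rceil$ and $\alpha=\gamma/(4C_*(J_0+1))$. Let $J$ be the largest integer in $[1,J_0]$ with $\tau L_P2^J\gamma/L\le\omega(\alpha)$, or $J=0$ if there is none. Start from $y_0=0$. For $r=0,\ldots,\bar K$:
\begin{enumerate}[label=(\roman*)]
\item If $2^J$ divides $r$, let $\widehat g_r$ be a frozen estimate at $y_r$.
\item Otherwise let $h$ be the largest power of two dividing $r$. Let $\widehat g_r$ be $\widehat g_{r-h}$ plus a switching estimate for $(y_r,y_{r-h})$, with centers $(\widehat g_{r-1},\widehat g_{r-h})$.
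\item If $\norm{\widehat g_r}\le3\gamma/4$ or $r=\bar K$, return $y_r$. Otherwise set $y_{r+1}=y_r-\frac{\gamma}{2L}\widehat g_r/\norm{\widehat g_r}$.
\end{enumerate}
For PL minimization, restart the method once for each halving of the gap.
\end{definition}

\begin{theorem}[High-probability upper bound]\label{thm:upper}
Under Assumptions~\ref{a:obj}--\ref{a:oracle}, for any $\delta\in(0,1/4]$, switching descent solves either task with probability at least $1-\delta$ using
\[
\tO\big(KS+\tau S_p(1+\rho K)+\tau K\sqrt S\big)
\]
transitions.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{A matching lower bound}

\begin{theorem}[Lower bound for all algorithms]\label{thm:lower}
There is a constant $C$ such that the following holds for either task and either noise condition. Let $K\ge C$ and $S\ge C\log^CK$. Any randomized algorithm that succeeds with probability at least $3/4$ on all instances of dimension at most $24\lceil\log_2K\rceil^2$ needs
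\[
\tOm\big(KS+\tau S_p(1+\rho K)\big)
\]
transitions.
\end{theorem}

The proof is in Appendices~\ref{app:hard} and~\ref{app:lower}. The instance behind the feedback term has a finite state space and the affine oracle $g(x,z)=cx+z$, with $c$ known. The algorithm therefore sees the state, and all of the difficulty lies in the kernel.

Say that the accuracy is \emph{high} if the hypotheses of Theorem~\ref{thm:lower} hold and $\sqrt S\ge\min\{\tau,K\}$. Then $\tau K\sqrt S\le KS+\tau S_p$, and the two theorems give the following.

\begin{corollary}[Minimax complexity]\label{cor:minimax}
At high accuracy, $T^\star=\tTh\big(KS+\tau S_p(1+\rho K)\big)$.
\end{corollary}

For stationarity with bounded noise, the coefficient of $\Delta\sigma^2/\gamma^4$ is thus
\[
L+\min\{\tau^2\sigma L_P,\ \tau L\}.
\]
As $\tau$ grows, this is first constant, then quadratic, then linear. The last regime exists only because the smoothness of $f$ is capped by assumption. If we assume bounds on the oracle and the kernel alone, the quadratic regime does not end.

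\begin{corollary}[Quadratic dependence on the mixing time]\label{cor:quadratic}
Assume \textup{(B)}. Let each $g(\cdot,z)$ be $L_g$-Lipschitz, and make no separate smoothness assumption on $f$. Then $f$ is $L$-smooth with $L=L_g+8\tau\sigma L_P$. At high accuracy, the minimax complexity over this class is
\[
\tTh\Big(\frac{\sigma^2}{\mu\epsilon}\Big[\tau+\frac{L_g+\tau^2\sigma L_P}\mu\Big]\Big)
\quad\text{for PL minimization, if }L_g\ge4\mu,
\]
and
\[
\tTh\Big(\frac{\tau\sigma^2}{\gamma^2}+\frac{\Delta\sigma^2(L_g+\tau^2\sigma L_P)}{\gamma^4}\Big)
\quad\text{for stationarity, if }L_g\ge64\gamma^2/\Delta.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Heavy-tailed Markovian gradients}

Under (B), the product $\tau KS_p$ becomes necessary at feedback strength $L/(\tau\sigma)$, whatever the accuracy. Under (M), a small change in the kernel can move mass onto very large samples, so the threshold is much lower. The next statement is Corollary~\ref{cor:minimax} with $\rho=0$ and with $\rho=1$.

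\begin{corollary}[Unbounded noise magnifies feedback]\label{cor:heavy}
For PL minimization under \textup{(M)} at high accuracy,
\[
T^\star=\tTh(\kappa S+\tau S_p)\ \text{ if }L_P=0,\qquad
T^\star=\tTh(\kappa\tau S_p)\ \text{ if }L_P\ge\frac L{\tau\sigma}\Big(\frac\gamma\sigma\Big)^{\frac1{p-1}}.
\]
\end{corollary}

For every $L_P>0$, the second case applies once $\epsilon$ is small enough. Holding the iterate fixed over blocks, as in \cite{sca}, is therefore the optimal strategy under feedback. For an exogenous chain with Lipschitz samples it can lose a factor $\kappa$.

The construction also gives a new result for independent samples.

\begin{corollary}[Logarithmic dimension suffices]\label{cor:iid}
Suppose each query returns one fresh unbiased gradient sample with $p$th central moment at most $\sigma^p$. If $K\ge C$ and $S\ge C\log^CK$, either task requires $\tOm(KS_p)$ queries in dimension $24\lceil\log_2K\rceil^2$. For $p=2$, this holds even with additive isotropic Gaussian noise.
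\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Proof roadmap}

\paragraph{Upper bound: Theorem~\ref{thm:upper}.}
Under random switching, the state follows the kernel $(P_x+P_y)/2$. Lemma~\ref{lem:mix} compares this kernel with $P_x$ and $P_y$. Lemmas~\ref{lem:avg} and~\ref{lem:boost} control averages and raise the confidence. Lemma~\ref{lem:switch} shows that a comparison across $h$ steps costs $\tO(h(S+\tau\sqrt S))$. There are $O(K/h)$ such comparisons for each dyadic $h$, and $\tO(1+\rho K)$ frozen estimates.

\paragraph{Lower bound: Theorem~\ref{thm:lower}.}
Lemmas~\ref{lem:smooth} and~\ref{lem:pl} show that the counter is smooth and PL. Lemma~\ref{lem:hide} shows that it must be uncovered in $\tOm(K)$ successive stages. Lemma~\ref{lem:info} shows that each stage consumes a constant amount of information. We then transmit the gradient through the refresh law of a sticky chain, where that amount takes $\tOm(\tau S_p)$ transitions. The Lipschitz bound on the kernel limits the smoothness of the counter to about $\rho L$, which leaves $\tOm(\rho K)$ stages.

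\section{Conclusion}

We determined the minimax cost of PL and nonconvex optimization along a parameter-dependent Markov chain, at high accuracy and up to logarithmic factors. With Lipschitz samples, feedback is what forces an algorithm to pay for mixing and heavy tails more than once, and $\rho$ measures how often.

Several questions remain. We have not optimized the powers of the logarithms, and we do not show that the term $\tau K\sqrt S$ is needed at low accuracy. Our method uses the problem constants, and we do not analyze ordinary SGD. Finally, the lower bound treats the dependence of the kernel on $x$ as unknown. It does not cover policy optimization with known likelihood ratios, where importance weights supply more information.

\appendix

\section{Estimates for frozen and switching blocks}\label{app:est}

A kernel \emph{mixes in time} $\tau'$ if it satisfies the first inequality of Assumption~\ref{a:chain} with $\tau'$ in place of $\tau$.

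\begin{lemma}[The averaged kernel]\label{lem:mix}
Suppose $\tau L_P\norm{x-y}\le\omega\le1/12$. Then $\bar P=(P_x+P_y)/2$ mixes in time $3\tau$. Its invariant law $\bar\pi$ is within $2\omega$ of both $\pi_x$ and $\pi_y$ in total variation.
\end{lemma}

\begin{proof}
By telescoping, $\norm{\bar P^{3\tau}(z,\cdot)-P_x^{3\tau}(z,\cdot)}_\TV\le3\omega/2$ for every $z$. Any two rows of $P_x^{3\tau}$ are within $1/4$, so any two rows of $\bar P^{3\tau}$ are within $1/4+3\omega\le1/2$. Thus $\bar P^{3\tau}$ contracts total variation by $1/2$. This gives a unique invariant law and the mixing bound. Moreover,
\[
\norm{\bar\pi-\pi_x}_\TV\le\norm{\bar\pi\bar P^{3\tau}-\bar\pi P_x^{3\tau}}_\TV+\norm{\bar\pi P_x^{3\tau}-\pi_xP_x^{3\tau}}_\TV
\le\tfrac32\omega+\tfrac14\norm{\bar\pi-\pi_x}_\TV .
\]
Rearrange, and argue in the same way for $y$.
\end{proof}

\begin{lemma}[Stationary averages]\label{lem:avg}
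Let $(Z_i)$ be stationary with law $\pi$ and mix in time $\tau'$. For vector-valued $\varphi$, let $\mathcal E=\frac1n\sum_{i=1}^n\varphi(Z_i)-\pi\varphi$. Then
\[
\E\norm{\mathcal E}^2\le\frac{C\tau'}n\,\pi\norm\varphi^2,\qquad
\E\norm{\mathcal E}\le C\big(\pi\norm\varphi^p\big)^{1/p}\Big(\frac{\tau'}n\Big)^{1-1/p}.
\]
\end{lemma}

\begin{proof}
For the first bound we may assume $\pi\varphi=0$. Then
\[
|\E\ip{\varphi(Z_0)}{\varphi(Z_m)}|\le\iint\norm{\varphi(z)}\norm{\varphi(z')}\,\pi(dz)\,|P^m(z,\cdot)-\pi|(dz').
\]
The measure on the right has first marginal at most $2\cdot2^{-\lfloor m/\tau'\rfloor}\pi$ and second marginal at most $2\pi$. By Cauchy--Schwarz, the covariance is at most $2\cdot2^{-\lfloor m/\tau'\rfloor/2}\pi\norm\varphi^2$. Sum over pairs of indices.

For the second bound let $v^p=\pi\norm\varphi^p$, and split $\varphi$ according to whether $\norm\varphi\le\lambda$. The two parts contribute at most $C(\tau'v^p\lambda^{2-p}/n)^{1/2}$ and $2v^p\lambda^{1-p}$. Take $\lambda=v(n/\tau')^{1/p}$.
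\end{proof}

\begin{lemma}[Boosting from an arbitrary state]\label{lem:boost}
Suppose a trial uses $n$ transitions of a kernel that mixes in time $3\tau$, and has expected error at most $\alpha'$ when started in stationarity. Then $C(n+\tau)\log(2/\delta')$ transitions give error at most $48\alpha'$ with probability at least $1-\delta'$, conditionally on any past.
\end{lemma}

\begin{proof}
Precede each trial by $12\tau$ transitions of the same kernel. Its initial state is then within $1/16$ of stationarity. By Markov's inequality, its error is at most $16\alpha'$ with conditional probability at least $7/8$. Call such a trial good. By Azuma's inequality, more than half of $\lceil C\log(2/\delta')\rceil$ trials are good with probability at least $1-\delta'$.

Among the balls that are centered at a trial and contain more than half of the trials, take a smallest one and return its center. Its radius is at most $32\alpha'$, and it contains a good trial.
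\end{proof}

For the \emph{frozen estimate}, a trial averages $\lceil\tau(\sigma/\alpha)^{p/(p-1)}\rceil$ samples at $x$. Apply Lemma~\ref{lem:avg} to $g(x,\cdot)-\nabla f(x)$ and then Lemma~\ref{lem:boost}. The error is at most $C\alpha$ with probability $1-\delta'$, at a cost of
\begin{equation}\label{eq:frozen}
C\tau(\sigma/\alpha)^{p/(p-1)}\log(2/\delta').
\end{equation}

\begin{lemma}[Switching estimate]\label{lem:switch}
Let $\alpha\le\gamma/12$ and $h\ge1$. Suppose $\norm{x-y}\le h\gamma/L$ and $\tau L_P\norm{x-y}\le\omega(\alpha)$. Suppose we are given centers $c_x,c_y$ within $\gamma$ of $\nabla f(x),\nabla f(y)$. Then $\nabla f(x)-\nabla f(y)$ can be estimated within $C\alpha$, with conditional probability at least $1-\delta'$, using
\[
C\,\frac{h\gamma}\alpha\Big(\frac{\tau\sigma}\alpha+\frac{\sigma^2}{\alpha^2}\Big)\log\frac2{\delta'}
\]
transitions.
\end{lemma}

\begin{proof}
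Write $\omega=\omega(\alpha)\le1/12$, $X=g(x,\cdot)-c_x$, $Y=g(y,\cdot)-c_y$ and $B=4h\gamma$. It suffices to estimate $\pi_xX-\pi_yY$. The assumptions give
\[
\norm{X-Y}\le B\ \text{ pointwise},\qquad \pi_x\norm X^p\le(2\sigma)^p,\qquad \pi_y\norm Y^p\le(2\sigma)^p.
\]
Set $\lambda=2\sigma$ under (B), and $\lambda=\sigma\min\{B/\alpha,1/\omega\}^{1/p}$ under (M). In both cases
\begin{equation}\label{eq:lam}
\lambda\omega\le2\alpha,\qquad \lambda^p\omega\le\sigma^p .
\end{equation}
Let $\cl$ be the projection onto the ball of radius $\lambda$, and let $\re=\mathrm{Id}-\cl$. Both maps are $1$-Lipschitz, and $\norm{\re v}\le\norm v\mathbf 1\{\norm v>\lambda\}$.

At each time draw an independent fair sign $\xi_i$. If $\xi_i=1$, query $x$ and record $2\cl X(Z_i)$. Otherwise query $y$ and record $-2\cl Y(Z_i)$. A trial averages $n$ records, so it equals
\begin{equation}\label{eq:split}
\frac1n\sum_{i=1}^n(\cl X-\cl Y)(Z_i)+\frac1n\sum_{i=1}^n\xi_i(\cl X+\cl Y)(Z_i).
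\end{equation}
The sign $\xi_i$ is independent of $Z_i$ and of everything before it. Hence $(Z_i)$ is a Markov chain with kernel $\bar P$, and the second sum is a martingale. We analyze a trial started from $\bar\pi$.

\paragraph{Bias.}
By Lemma~\ref{lem:mix} and \eqref{eq:lam}, $\bar\pi(\cl X-\cl Y)$ is within $8\lambda\omega\le16\alpha$ of $\pi_x\cl X-\pi_y\cl Y$. It remains to bound $\pi_x\re X-\pi_y\re Y$. Under (B) it is zero. Under (M) with $B/\alpha\ge1/\omega$, each term has norm at most $(2\sigma)^p\lambda^{1-p}\le4\alpha$.

In the remaining case $\lambda^p=\sigma^pB/\alpha$. Let $\pi_\wedge=\pi_x\wedge\pi_y$. The function $\re X-\re Y$ has norm at most $B$, and it vanishes unless $\norm X$ or $\norm Y$ exceeds $\lambda$. Therefore
\[
\norm{\pi_\wedge(\re X-\re Y)}\le2B(2\sigma/\lambda)^p\le8\alpha .
\]
The measure $\pi_x-\pi_\wedge$ is at most $\pi_x$ and has mass at most $4\omega$. H\"older's inequality gives $\norm{(\pi_x-\pi_\wedge)\re X}\le2\sigma(4\omega)^{1-1/p}\le4\alpha$, and likewise for $Y$. So the bias is at most $32\alpha$ in every case.

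\paragraph{Fluctuation.}
By Lemma~\ref{lem:mix} and \eqref{eq:lam}, $\bar\pi\norm{\cl X}^p\le(2\sigma)^p+2\omega\lambda^p\le6\sigma^p$, and likewise for $Y$. Since $2/p-1\le1$ and $B\ge\alpha$,
\[
\bar\pi\norm{\cl X+\cl Y}^2\le C\sigma^p\lambda^{2-p}\le C\sigma^2B/\alpha,\qquad
\bar\pi\norm{\cl X-\cl Y}^2\le B\,\bar\pi\norm{\cl X-\cl Y}\le C\sigma B.
\]
By Lemma~\ref{lem:avg}, the first average in \eqref{eq:split} has variance at most $C\tau\sigma B/n$. The second has mean square at most $C\sigma^2B/(\alpha n)$. Take $n=\lceil(B/\alpha)(\tau\sigma/\alpha+\sigma^2/\alpha^2)\rceil$. The expected error is then at most $C\alpha$, and Lemma~\ref{lem:boost} finishes the proof.
\end{proof}

Fix $C_*\ge3$ so that both estimators have error at most $C_*\alpha$.

\section{Proof of Theorem~\ref{thm:upper}: upper bound}\label{app:upper}

\paragraph{Correctness.}
Consider stationarity, and run each estimator with $\delta'=\delta/(\bar K+1)$. We show by induction that, until an estimator fails,
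\begin{equation}\label{eq:track}
\norm{\widehat g_r-\nabla f(y_r)}\le\gamma/4 .
\end{equation}
Suppose this holds before index $r$. In step (ii), $\norm{y_r-y_{r-h}}\le h\gamma/(2L)$ and $h<2^J$, so both distance conditions of Lemma~\ref{lem:switch} hold. The two centers have errors at most $3\gamma/4$ and $\gamma/4$. So the lemma applies.

The map $r\mapsto r-h$ deletes the lowest binary digit equal to one. It reaches a multiple of $2^J$ in at most $J$ moves. Thus $\widehat g_r$ is a telescoping sum of at most $J+1$ estimates, and its error is at most $(J+1)C_*\alpha\le\gamma/4$. A union bound over the first failure shows that \eqref{eq:track} holds throughout with probability at least $1-\delta$.

On this event, suppose $\norm{\widehat g_r}>3\gamma/4$. Then $\ip{\nabla f(y_r)}{\widehat g_r/\norm{\widehat g_r}}\ge\gamma/2$, so the step in (iii) lowers $f$ by at least $\gamma^2/(4L)-\gamma^2/(8L)=\gamma^2/(8L)$. This can happen at most $8K$ times. Hence the returned point has $\norm{\widehat g_r}\le3\gamma/4$, and so $\norm{\nabla f(y_r)}\le\gamma$.

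\paragraph{Cost.}
We have $\gamma/\alpha=O(\log 2K)$. Each power of two $h$ is used at most $\bar K/h$ times, at a cost of $\tO(h(\tau\sqrt S+S))$ each. All switching estimates together therefore cost $\tO(KS+\tau K\sqrt S)$.

There are at most $1+\lfloor\bar K/2^J\rfloor$ frozen estimates. If $J=J_0$, this number is one. Otherwise the maximality of $J$ gives
\[
2^{-J}\le\min\Big\{1,\frac{2\tau L_P\gamma}{L\,\omega(\alpha)}\Big\}=\tO(\rho),
\]
because $\gamma/\omega(\alpha)=\tO(A)$. By \eqref{eq:frozen}, the frozen estimates cost $\tO(\tau S_p(1+\rho K))$ in total.

\paragraph{PL minimization.}
Let $\Delta_i=2^{-i}\Delta$. For each $i\ge0$ with $\Delta_i>\epsilon$, run the method from the previous output with gap bound $\Delta_i$ and target $\gamma_i=\sqrt{\mu\Delta_i}$. Its value of $K$ is $\kappa$. By PL, its output has gap at most $\gamma_i^2/(2\mu)=\Delta_{i+1}$. Divide $\delta$ equally among the $\lceil\log_2(\Delta/\epsilon)\rceil$ runs.

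If $\gamma_i\le\sigma$, the quantities $S,S_p,\rho$ of that run are at most their values at $\gamma$. If $\gamma_i>\sigma$, use $\gamma_i$ as the noise bound, and the run costs $\tO(\tau\kappa)$. Summing over the runs proves the theorem. \qed

\section{Deterministic backbone for the lower bound}\label{app:hard}

Fix an integer $k\ge2$ and put
\[
n=2^k,\qquad m=24k,\qquad \eta=\frac1{4k},\qquad \zeta=\frac{\eta^2}{12},\qquad \nu=\frac{\zeta^2}{2n},\qquad s_j=2^{j-1}.
\]
In this appendix $x=(x_1,\ldots,x_k)$ denotes a point of $(\R^m)^k$, so the dimension is $24k^2$. The secrets are unit vectors $u_1,\ldots,u_{n-1}\in\R^m$.

Let $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define
\[
a(r)=\phi(2r),\qquad \theta(r)=\phi(8r-1),\qquad \beta(r)=1-\phi(r/4),\qquad E(t)=1-\phi(t/\eta-1).
\]
Thus $a$ rises on $[0,1/2]$, $\theta$ rises on $[1/8,1/4]$, $\beta$ falls on $[0,4]$, and $E$ falls on $[\eta,2\eta]$. Let $R_j=2^j(1+j\eta^2)$, so that $2^j\le R_j\le2^{j+1}$ for $0\le j\le k$.

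We attach a function $F_I$ to each dyadic interval $I\subseteq[0,n]$ with integer endpoints. If $|I|=1$, set $F_I=0$. If $|I|=2^j$ with $j\ge1$, let $v$ be its midpoint and let $I^-,I^+$ be its left and right halves. Write $s=s(v)=s_j$ and $r=r_v(x)=\norm{x_j/s-u_v}$, and set
\begin{equation}\label{eq:rec}
F_I=s\eta^2a(r)+\theta(r)\Big\{R_{j-1}+F_{I^-}+s\eta^2\big[1-\beta(r)E(F_{I^-}/s)\big]\Big\}+(1-\theta(r))F_{I^+}.
\end{equation}
This function depends only on $x_1,\ldots,x_j$. Each $v\in\{1,\ldots,n-1\}$ is the midpoint of exactly one such interval. Far from the target $su_v$, the function $F_I$ shows the left half of the counter. Near the target, it shows the right half. The term $\beta E$ points toward the target once the left half is almost finished.

Finally, let $F=F_{[0,n]}$ and
\[
f_0=\Phi+F,\qquad \Phi(x)=\sum_{j=1}^k\int_0^{(\norm{x_j}-s_j)_+}\big(\min\{t/s_j,1\}+\nu t\big)\,dt,\qquad W_0(x)=\nabla f_0(x)-\nu x.
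\]
A superscript $[i]$ means that $r_v$ is replaced by the constant $4$ for every $v>i$. Thus $F^{[i]}$ and $W_0^{[i]}$ depend on the secrets only through $u_1,\ldots,u_i$.

\begin{lemma}[Range and smoothness]\label{lem:smooth}
If $|I|=2^j$, then $0\le F_I\le R_j$. Also $\min f_0=0$ and $f_0(0)\le2n$. The maps $\nabla f_0$ and $W_0$ are $Ck^2$-Lipschitz, and $W_0$ and all $W_0^{[i]}$ have norm at most $Ck$.
\end{lemma}

\begin{proof}
The range follows by induction, since $R_j=2R_{j-1}+2s_j\eta^2$. At the point with $x_j=s_ju_{n-s_j}$ for all $j$, both $F$ and $\Phi$ vanish. Also $f_0(0)=F(0)\le R_k\le2n$.

Write \eqref{eq:rec} as $F_I=s\,\Gamma(x_j/s-u_v,\ F_{I^-}/s,\ F_{I^+}/s)$, where $\Gamma(y,t_-,t_+)$ is defined on $\R^m\times[0,2]^2$. The profiles $a,\theta,\beta$ have bounded Lipschitz derivatives that vanish at zero. So the corresponding radial functions have bounded Lipschitz gradients, with constants independent of $m$. The function $\eta^2E$ has derivative at most $3\eta/2$ in absolute value, and that derivative is $6$-Lipschitz. Hence $\nabla\Gamma$ is bounded and Lipschitz with absolute constants. The partial derivatives in $t_\pm$ are
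\begin{equation}\label{eq:partials}
\Gamma_-=\theta\,(1+\eta^2\beta|E'|)\ge0,\qquad \Gamma_+=1-\theta\ge0,\qquad \Gamma_-+\Gamma_+\le1+2\eta .
\end{equation}
The gradient of $F_I$ is $\nabla_y\Gamma$ in block $j$, and $\Gamma_-\nabla F_{I^-}+\Gamma_+\nabla F_{I^+}$ in the lower blocks.

Let $G_j$ and $H_j$ be the largest norm and the largest Lipschitz constant of $\nabla F_I$ over $|I|=2^j$. Then $G_0=H_0=0$ and
\[
G_j\le(1+2\eta)G_{j-1}+C,\qquad H_j\le(1+2\eta)H_{j-1}+C(1+2G_{j-1})^2/s_j .
\]
Since $(1+2\eta)^k\le2$, we get $G_j\le Ck$ and $H_j\le Ck^2$. The same argument applies to $F^{[i]}$. Finally, $\nabla\Phi$ is $2$-Lipschitz, and each block of $\nabla\Phi(x)-\nu x$ has norm at most $1+\nu s_j\le2$.
\end{proof}

The range bound shows that the expression in braces in \eqref{eq:rec} is at least $F_{I^+}$. Hence $F_I\ge F_{I^+}$. It also follows that the block-$j$ gradient of $F_I$ is a nonnegative multiple of $x_j-su_v$, with
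\begin{equation}\label{eq:radial}
\norm{\nabla_{x_j}F_I}\ge\eta^2a'(r)+\eta^2\theta(r)|\beta'(r)|E(F_{I^-}/s).
\end{equation}

\begin{lemma}[Global PL inequality]\label{lem:pl}
For every $x$,
\[
\norm{\nabla f_0(x)}^2\ge\zeta^2\min\Big\{1,\frac{F(x)}{\eta n}\Big\}
\qquad\text{and}\qquad
\norm{\nabla f_0(x)}^2\ge\frac\nu2f_0(x).
\]
\end{lemma}

\begin{proof}
First suppose $\norm{x_j}\le2s_j$ for all $j$, so that every $r_v\le3$. We prove by induction that
\begin{equation}\label{eq:claim}
\norm{\nabla F_I}^2\ge\zeta^2\min\{1,F_I/(\eta|I|)\}.
\end{equation}
This is trivial for $|I|=1$. For $|I|=2s$ there are four cases.
\begin{enumerate}[label=(\alph*)]
\item $r\le1/8$. Here $F_I=s\eta^2a(r)+F_{I^+}$, the two terms use disjoint blocks, and $a'(r)^2\ge a(r)$. So
\[
\norm{\nabla F_I}^2\ge\eta^4a(r)+\zeta^2\min\{1,F_{I^+}/(\eta s)\}\ge\zeta^2\min\{1,F_I/(2\eta s)\}.
\]
\item $1/8<r<1/4$. Here $a'(r)\ge1$, so \eqref{eq:radial} is at least $\zeta$.
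\item $1/4\le r\le3$ and $F_{I^-}\le\eta s$. Here $\theta=E=1$ and $|\beta'(r)|\ge\frac14\phi'(1/16)\ge1/12$, so \eqref{eq:radial} is at least $\zeta$.
\item $1/4\le r\le3$ and $F_{I^-}>\eta s$. Here $\Gamma_+=0$ and $\Gamma_-\ge1$. By induction, $\norm{\nabla F_I}\ge\norm{\nabla F_{I^-}}\ge\zeta$.
\end{enumerate}

Now let $x$ be arbitrary. By \eqref{eq:partials} and the chain rule, $\nabla_{x_j}F$ is a nonnegative combination of vectors $x_j-s_ju_v$. The vector $\nabla_{x_j}\Phi$ is a nonnegative multiple of $x_j$, and it vanishes unless $\norm{x_j}>s_j$. In that case $\ip{x_j}{x_j-s_ju_v}\ge0$. Thus $\ip{\nabla\Phi}{\nabla F}\ge0$, and
\[
\norm{\nabla f_0}^2\ge\norm{\nabla\Phi}^2+\norm{\nabla F}^2 .
\]
If some $\norm{x_j}>2s_j$, then $\norm{\nabla\Phi}\ge1\ge\zeta$. Otherwise \eqref{eq:claim} applies. This proves the first inequality.

Since $F\le2n$, the first inequality gives $\norm{\nabla f_0}^2\ge\nu F$. Each integrand in $\Phi$ is nondecreasing and at least $\nu t$. So each integral is at most the square of its final integrand divided by $\nu$, which gives $\norm{\nabla\Phi}^2\ge\nu\Phi$. Average the two bounds.
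\end{proof}

Call $x$ \emph{$i$-blind} if $r_v(x)>1/2$ for every $v>i$. For $0\le i\le n-2$, define
\[
i^+=\max\{v:\ i<v<n,\ \ v-i-1<2\eta s(v)\}.
\]
The set contains $i+1$, so $i^+$ is well defined.

\begin{lemma}[The counter is uncovered slowly]\label{lem:hide}
Let $M=n/4$, $i_0=0$ and $i_\ell=i_{\ell-1}^+$ for $1\le\ell\le M$.
\begin{enumerate}[label=(\roman*)]
\item If $x$ is $i_{\ell-1}$-blind, then $W_0(x)=W_0^{[i_\ell]}(x)$.
\item If $x$ is $i_M$-blind, then $f_0(x)\ge n/4$ and $\norm{\nabla f_0(x)}\ge\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $i_\ell-i_{\ell-1}\le1+2\eta s(i_\ell)$. The indices $i_\ell$ are distinct, and $\sum_vs(v)=kn/2$. Hence $i_\ell\le\ell+\eta kn\le n/2$ for $\ell\le M$. In particular the sequence is well defined.

Fix $i\le n-2$ and an $i$-blind point. We claim that every dyadic $I=[b,b']$ with $b\le i$ satisfies, at this point,
\[
F_I\ge b'-i-1\qquad\text{and}\qquad F_I=F_I^{[i^+]}.
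\]
Both statements are clear if $|I|=1$. Otherwise let $v$ be the midpoint.

If $v\le i$, the induction hypothesis applies to both halves. The inequality follows from $F_I\ge F_{I^+}$, and the identity follows from \eqref{eq:rec}.

If $v>i$, then $a=\theta=1$ in both $F_I$ and $F_I^{[i^+]}$, so neither involves the right half. The induction hypothesis applies to $I^-$. It gives $F_I\ge s+F_{I^-}\ge s+v-i-1=b'-i-1$. It also gives the identity when $v\le i^+$. When $v>i^+$, the definition of $i^+$ gives $F_{I^-}\ge v-i-1\ge2\eta s$. Then $E=0$, so the value of $\beta$ is irrelevant and the identity holds again.

Take $I=[0,n]$. The set of $i$-blind points is open, so the gradients also agree there, which proves (i). For (ii), $F(x)\ge n/2-1\ge n/4\ge\eta n$, and Lemma~\ref{lem:pl} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}: lower bound}\label{app:lower}

\subsection{From stages to samples}

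Draw the secrets independently and uniformly from $\{\pm m^{-1/2}\}^m$. For a fixed $y$, the event $\norm{y-u_v}\le1/2$ forces $\ip{y/\norm y}{u_v}\ge\sqrt3/2$. By Hoeffding's inequality it has probability at most $e^{-3m/8}$. So a point that is independent of $(u_v)_{v>i}$ fails to be $i$-blind with probability at most
\[
\delta_0=ne^{-9k}\le n^{-11}.
\]
Write $D_2(Q\Vert Q')=\log\int(dQ/dQ')^2\,dQ'$, and recall that $\KL\le D_2\le\chi^2$.

\begin{lemma}[Information bound]\label{lem:info}
Let $(Q_w)$ be probability laws indexed by a centered ball that contains all values of $W_0$ and of the $W_0^{[i]}$. Suppose $D_2(Q_w\Vert Q_{w'})\le1/N$ for all $w,w'$, where $N\ge1$ is an integer. Let an algorithm make at most $NM$ adaptive calls, where a call at $x$ returns a fresh draw from $Q_{W_0(x)}$. Then its output is $i_M$-blind with probability at least $3/4$.
\end{lemma}

\begin{proof}
Fix the private randomness, and assume that exactly $NM$ calls are made. Split them into $M$ stages of $N$ calls. We compare three joint laws of the secrets and the answers.
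\begin{itemize}
\item Under $\mathbb P$, all calls are answered truthfully.
\item Under $\mathbb H$, a call at $x$ in stage $\ell$ is answered from $Q_w$ with $w=W_0^{[i_\ell]}(x)$.
\item Under $\mathbb H_\ell$, the stages before $\ell$ are as under $\mathbb H$, and stage $\ell$ is answered from $Q_0$.
\end{itemize}
Under $\mathbb H_\ell$, each query of stage $\ell$ is independent of $(u_v)_{v>i_{\ell-1}}$. It therefore fails to be $i_{\ell-1}$-blind with probability at most $\delta_0$.

Up to the end of stage $\ell$, the density $d\mathbb H/d\mathbb H_\ell$ is a product of $N$ factors. Under $\mathbb H_\ell$, each factor has conditional second moment at most $e^{1/N}$, so the density has second moment at most $e$. By Cauchy--Schwarz, each query of stage $\ell$ fails to be $i_{\ell-1}$-blind with $\mathbb H$-probability at most $\sqrt{e\delta_0}$.

By Lemma~\ref{lem:hide}(i), a blind query has the same answer law under $\mathbb H$ and $\mathbb P$. Any other query contributes at most $1/N$ to the relative entropy. The chain rule gives
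\[
\KL(\mathbb H\Vert\mathbb P)\le NM\cdot\sqrt{e\delta_0}\cdot\frac1N\le n^{-4}.
\]
Under $\mathbb H$, the output is independent of $(u_v)_{v>i_M}$. By Pinsker's inequality, it fails to be $i_M$-blind under $\mathbb P$ with probability at most $\delta_0+n^{-2}\le1/4$.
\end{proof}

\subsection{Scaling and the sampling laws}

For stationarity, define $\epsilon=\Delta/16$ and $\mu=\gamma^2/\epsilon$. Then in both tasks $\gamma^2=\mu\epsilon$, $16\epsilon\le\Delta$ and $\mu\le16L/K$. Taking $K\ge64$ ensures $4\mu\le L$. Set
\[
f(x)=b\lambda f_0(x/\lambda),\qquad b=8\gamma/\zeta,\qquad \lambda=8\epsilon/(nb).
\]
Since $b/\lambda=4\mu/\nu$, we have $\nabla f(x)=4\mu x+W(x)$ with $W(x)=bW_0(x/\lambda)$. Lemmas~\ref{lem:smooth}--\ref{lem:hide} give the following, for an absolute constant $C_1\ge2$.
\begin{itemize}
\item The function $f$ is $\mu$-PL, with $f^\star=0$ and $f(0)\le16\epsilon\le\Delta$.
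\item The maps $\nabla f$ and $W$ are $(C_1k^62^kL/K)$-Lipschitz.
\item The map $W$ and its truncations have norm at most $C_1k^3\gamma$.
\item If $x/\lambda$ is $i_M$-blind, then $f(x)\ge2\epsilon$ and $\norm{\nabla f(x)}\ge8\gamma$. Such a point fails both tasks.
\end{itemize}
Lemma~\ref{lem:info} is unchanged by this scaling.

Given $\vartheta\in(0,1]$, the \emph{counter at level $\vartheta$} uses the largest $k\ge2$ with $C_1k^62^k\le\vartheta K$. Its maps $\nabla f$ and $W$ are $\vartheta L$-Lipschitz, and $M=\tOm(\vartheta K)$. If no such $k$ exists, then $\vartheta K\le C$. In that case the bounds that we derive from this counter follow from the one-gradient bound $\tOm(\tau S_p)$ below.

Put $\bar k=\lceil\log_2K\rceil$, $D=24\bar k^2$ and $V=C_1\bar k^3\gamma$. Every counter has dimension $d\le D$ and $\norm W\le V$. The hypothesis on $S$ ensures $\sigma\ge4DV$. Define
\[
(q,A')=(1,\sigma/2)\ \text{ under (B)},\qquad q=\Big(\frac{4DV}\sigma\Big)^{\frac p{p-1}},\quad A'=\frac{2DV}q\ \text{ under (M)}.
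\]
In both cases $q\le1$, $qA'\ge2DV$, $q^{1/p}A'=\sigma/2$ and $A'=\tOm(A)$. For $w\in\R^d$ with $\norm w\le V$, define a law on $\{0,\pm A'e_1,\ldots,\pm A'e_d\}$ by
\begin{equation}\label{eq:channel}
Q_w(\pm A'e_i)=\frac q{2d}\pm\frac{w_i}{2A'},\qquad Q_w(0)=1-q .
\end{equation}
It has mean $w$, and each nonzero atom has mass at least $q/(4d)$. Hence
\begin{equation}\label{eq:div}
\chi^2(Q_w\Vert Q_{w'})\le\frac{2d\norm{w-w'}^2}{qA'^2},\qquad
\norm{Q_w-Q_{w'}}_\TV\le\frac{\sqrt D\,\norm{w-w'}}{2A'}.
\end{equation}
So Lemma~\ref{lem:info} applies with
\[
N=\Big\lfloor\frac{qA'^2}{8DV^2}\Big\rfloor\ge1,\qquad N=\tOm(S_p).
\]
If $z\sim Q_w$, then $z-w$ has $L^p$ norm at most $q^{1/p}A'+V\le\sigma$. Under (B), $\norm{z-w}\le\sigma$ for every state.

\subsection{The three lower bounds}

The maximum of three lower bounds is at least a third of their sum, so we treat the terms separately.

\paragraph{The feedback term $\tau S_p\rho K$.}
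Assume $L_P>0$, and take the counter at level
\[
\vartheta=\min\{1,\tau L_PA'/(L\sqrt D)\}=\tOm(\rho).
\]
Start the chain at a fixed state, and set
\[
g(x,z)=4\mu x+z,\qquad P_x(z,\cdot)=\Big(1-\frac1\tau\Big)\delta_z+\frac1\tau Q_{W(x)} .
\]
Then $\pi_x=Q_{W(x)}$, so Assumption~\ref{a:oracle} holds. After $t$ steps at a fixed $x$, the distance to $\pi_x$ is at most $(1-1/\tau)^t\le2^{-\lfloor t/\tau\rfloor}$. By \eqref{eq:div}, the kernel is Lipschitz with constant $\sqrt D\,\vartheta L/(2A'\tau)\le L_P$. So Assumption~\ref{a:chain} holds.

A run of $T$ transitions can be simulated with one call to $Q_{W(x_t)}$ at each refresh. If $T\le\tau NM/8$, more than $NM$ refreshes occur with probability at most $1/8$; stop the simulation in that event. By Lemma~\ref{lem:info}, the algorithm fails with probability at least $5/8$ on average over the secrets, and hence for some fixed secrets. Therefore it needs $\tOm(\tau S_p\rho K)$ transitions.

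\paragraph{The one-gradient term $\tau S_p$.}
This is the two-point argument of \cite{sca}, adapted to cover bounded noise. Take $d=1$, $f_\pm(x)=\mu x^2/2\pm2\gamma x$ and $g(x,z)=\mu x+z$. Let the chain start at a fixed state and refresh from $Q_{\pm2\gamma}$ with probability $1/\tau$. The initial gap is $2\epsilon$, and all the assumptions hold.

Success in either task implies $|f_\pm'(\widehat x)|\le\sqrt2\gamma$. Since $f_+'-f_-'=4\gamma$, no output succeeds for both signs. If $T\le\tau N/8$, the relative entropy between the two laws of the refresh times and values is at most $T/(\tau N)\le1/8$. Their total-variation distance is then at most $1/4$, so the algorithm fails with probability at least $3/8$ for one sign.

\paragraph{The term $KS$.}
Take the counter at any level $\vartheta$. Let
\[
\varsigma^2=\frac{\sigma^2}{4(D+\log(8KS))},\qquad N'=\Big\lfloor\frac{\varsigma^2}{4V^2}\Big\rfloor .
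\]
The hypothesis on $S$ gives $N'\ge1$ and $N'=\tOm(S)$. The Gaussian laws $\mathcal N(w,\varsigma^2I)$ have $D_2=\norm{w-w'}^2/\varsigma^2\le1/N'$. By Lemma~\ref{lem:info}, an algorithm that sees $\nabla f(x_t)+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\varsigma^2I)$, fails with probability at least $3/4$ after $N'M$ calls.

Now use the independent states $Z_t=\xi_t\mathbf 1\{\norm{\xi_t}\le\sigma\}$ and the oracle $g(x,z)=\nabla f(x)+z$. This instance satisfies all the assumptions, under both (B) and (M). Chernoff's bound gives
\[
\mathbb P(\norm{\xi_t}>\sigma)\le2^{d/2}e^{-\sigma^2/(4\varsigma^2)}\le\frac1{8KS}.
\]
Since $N'M\le KS$, truncation changes the failure probability by at most $1/8$. So $\tOm(\vartheta KS)$ transitions are needed, on an instance whose oracle is $\vartheta L$-Lipschitz. Taking $\vartheta=1$ completes the proof. \qed

\section{Proofs of Corollaries~\ref{cor:quadratic} and~\ref{cor:iid}}\label{app:cor}

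\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
For nearby $x$ and $y$, Lemma~\ref{lem:mix} gives $\norm{\pi_x-\pi_y}_\TV\le4\tau L_P\norm{x-y}$. Write
\[
\nabla f(x)-\nabla f(y)=\pi_x\big(g(x,\cdot)-g(y,\cdot)\big)+(\pi_x-\pi_y)\big(g(y,\cdot)-\nabla f(y)\big).
\]
The norm of the right side is at most $(L_g+8\tau\sigma L_P)\norm{x-y}$. Subdividing segments extends this to all pairs. With this $L$ we have $\rho L=\tau\sigma L_P$ and $L+\tau\rho L\asymp L_g+\tau^2\sigma L_P$. Theorem~\ref{thm:upper} gives the upper bounds.

For the lower bounds, the first two instances in Appendix~\ref{app:lower} have oracles with Lipschitz constant at most $4\mu\le L_g$. So they belong to the class, and they give $\tOm(\tau S(1+\rho K))$. The third instance with $\vartheta=L_g/L$ also belongs to the class, and it gives $\tOm(KSL_g/L)$. The sum of these terms is the stated expression.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
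Take the counter at level one. Answer a query $x$ by $4\mu x+z$, where $z$ is drawn afresh from the law \eqref{eq:channel} with $w=W(x)$ and the parameters for (M). This oracle is unbiased and has the required moment. By Lemma~\ref{lem:info}, more than $NM=\tOm(KS_p)$ queries are needed. For $p=2$, the untruncated Gaussian instance above gives the same conclusion. Adding unused coordinates raises the dimension to exactly $D$.
\end{proof}

\end{document}
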